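# Capacitated-Cable Facility Location: A Short Proof of the Ravi–Sinha Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

In capacitated-cable facility location, we open facilities of unlimited capacity and buy copies of one type of cable, of capacity $u$, so that every client can send a unit of demand to an open facility. Ravi and Sinha gave a $(\rho_{ST}+\rho_{UFL})$-approximation for this problem, where $\rho_{ST}$ and $\rho_{UFL}$ are any approximation ratios for Steiner tree and metric uncapacitated facility location. We give a short, self-contained proof of this guarantee.

We keep their two subproblems and replace their iterative merging procedure by one rule: list the clients in depth-first order along the Steiner tree, and give every $u$-th client its own cable to a facility. The flow on each tree edge then has a closed form, and it fits in one cable because any $u$ consecutive clients contribute zero to it. The proof also covers integer demands that may be split.

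## 1 Introduction

A firm must choose where to build its plants and how to ship between the plants and its markets. It hires trucks of a single size and pays by the mile, however full they are. A good plan must connect every market to a plant, and it must pay for each unit of goods at no less than the full-truck rate. The first requirement is a Steiner tree problem, and the second is an uncapacitated facility location (UFL) problem.

Ravi and Sinha [7] modelled this situation as the *capacitated-cable facility location* problem (CCFL). They showed that solutions to the two subproblems can be merged into a feasible plan that costs no more than their sum. The merge is the only difficult step in their theorem, and it is the step we simplify.

### 1.1 Previous work

The merge in [7] adapts the single-sink algorithm of Hassin, Ravi and Salman [5]. It repeatedly finds a lowest overloaded node of the Steiner tree and ranks the subtrees of its children by their cheapest connections to a facility. It buys some of these connections, reroutes demand to saturate them, and deletes the clients so served. The analysis must follow each edge through all the iterations, to show that downward flow is assigned at most once and cancels against upward flow. It must also charge each new cable to its own group of $u$ clients.

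Cutting a tour at every $u$-th client and averaging over the starting point is an idea from vehicle routing, due to Haimovich and Rinnooy Kan [4]. The argument closest to ours is the redistribution lemma that Gupta, Kumar and Roughgarden [3] proved for single-sink buy-at-bulk. Given a tree whose total demand is a multiple of $u$, they double its edges and follow an Euler tour with a randomly initialized counter. They move demand along the tour to the points where the counter overflows, and then cancel opposite flows. With padding and derandomization, their lemma could also serve as the merge for CCFL. Our choice of clients is the unit-demand form of theirs, and we claim no novelty for it.

More recently, Zhao and Xiao obtained constant factors for the versions with hard facility capacities and split demands [8], and with several cable types [9]. The first of these papers also has a step that turns a tree and a flow into a cable solution (its Lemma 6). We use nothing from either paper.

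### 1.2 Our results

We prove the main theorem of [7]: CCFL with unit demands has a polynomial-time $(\rho_{ST}+\rho_{UFL})$-approximation (Theorem 1). The two lower bounds are those of [7], and we reprove them. The two subroutines are arbitrary black boxes, as in [7]. Only the merge differs, and it is deterministic.

The simplification comes from writing down the final flow directly, without describing how the demand moves. Give weight $1-u$ to each client that has its own cable and weight $1$ to every other client. The flow leaving a subtree is its total weight. The capacity check is then a count of residues in an interval, and the cost bound is the pigeonhole principle.

Compared with [5, 7], there are no iterations, invariants or clusters. Compared with [3], there is no doubled tree, counter, cancellation step or divisibility assumption. The proof of Theorem 1 uses no outside result, not even max-flow min-cut or the integrality of flows.

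Section 2.5 gives the same ratio for integer demands that may be split, an extension noted in [7].

## 2 The capacitated-cable facility location problem

### 2.1 Problem definition

The input consists of:

- a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$;
- a set $D\subseteq V$ of $n\geq 1$ clients;
- a nonempty set $\mathcal F\subseteq V$ of facilities, with opening costs $\phi_j\ge0$;
- a positive integer $u$, the cable capacity.

A solution opens a set $O\subseteq\mathcal F$ and installs an integer number $z_e\geq 0$ of cables on each edge $e$. It also gives each client a path to $O$, which may have no edges if the client is itself in $O$. At most $uz_e$ of the paths may use $e$, counting both directions together. The cost is $\phi(O)+\sum_e c_ez_e$, where $\phi(O)=\sum_{j\in O}\phi_j$, and OPT denotes the minimum cost.

No edge lies on more than $n$ paths, so we may assume $u\le n$. We write $d(i,A)$ for the shortest-path distance from a node $i$ to a set $A$.

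### 2.2 Lower bounds

Fix an optimal solution, with open set $O^*$, cables $z^*$ and paths $P_i^*$. For nonempty $A\subseteq\mathcal F$, let

$$U(A)=\phi(A)+\frac1u\sum_{i\in D}d(i,A).$$

Minimizing $U$ is the metric UFL problem with distances $d/u$.

**Lemma 1** (from [7]) *We have $\min_A U(A)\le \mathrm{OPT}$.*

**Proof:** Each edge $e$ lies on at most $uz^*_e$ of the paths, so
$$\sum_{i\in D} d(i,O^*)\le\sum_{i\in D} c(P^*_i)\le u\sum_e c_ez^*_e .$$
Hence $U(O^*)\le\mathrm{OPT}$. □

Let $G'$ be $G$ with a new node $r$, joined to each $j\in\mathcal F$ by an edge of cost $c_{jr}=\phi_j$.

**Lemma 2** (from [7]) *Some tree in $G'$ containing $D\cup\{r\}$ costs at most* OPT.

**Proof:** Take the edges $e$ with $z_e^*\ge1$ and the edges $jr$ with $j\in O^*$. They cost at most OPT and connect every client to $r$, so they contain such a tree. □

Both lemmas remain true if the optimum may split a client's demand among several paths. In Lemma 1, we simply weight each path by the amount it carries.

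### 2.3 Algorithm

The algorithm is given in Figure 1. Its first two phases are those of [7].

> **UFL phase:** Find $A\subseteq\mathcal F$ minimizing $U(A)$ to within a factor $\rho_{UFL}$.
>
> **Steiner tree phase:** Find a tree $T$ in $G'$ containing $D\cup\{r\}$, of minimum cost to within a factor $\rho_{ST}$. Root it at $r$, and let $B\subseteq\mathcal F$ be the set of children of $r$.
>
> **Merge phase:**
> 1. Number the clients $1,\dots,n$ in the order in which a depth-first search of $T$ first visits them.
> 2. Among the $u$ residue classes of clients modulo $u$, let $H$ be one minimizing $\sum_{i\in H}d(i,A)$. Call its members *hubs*.
> 3. Open $O=A\cup B$. Install one *tree cable* on each edge of $T-r$. For each hub, install one further *hub cable* on each edge of a shortest path from it to $A$.

Figure 1: The algorithm. The clients' paths are read off in the proof of Lemma 3.

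### 2.4 Analysis

The facilities in $B$ and the tree cables together cost exactly $c(T)$. The $u$ residue classes partition $D$, so the cheapest one satisfies $\sum_{i\in H}d(i,A)\le\frac1u\sum_{i\in D}d(i,A)$. Thus the facilities in $A$ and the hub cables together cost at most $U(A)$, and

$$\text{total cost}\;\le\; c(T)+U(A). \tag{1}$$

It remains to route the demand.

**Lemma 3** *The installed cables can carry one path from every client to $O$, and such paths can be found in polynomial time.*

**Proof:** Define

$$b(v)=\begin{cases}1-u&\text{if } v\in H,\\ 1&\text{if } v\in D\setminus H,\\ 0&\text{otherwise.}\end{cases}$$

Let $T_v$ be the subtree of $T$ rooted at $v$, and let $b(T_v)$ be the sum of $b$ over its nodes. Send $u$ units from each hub to $A$ along its hub cables. On the tree cable from $v$ to its parent, send $b(T_v)$ units upward, where a negative amount means flow downward.

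*Capacities.* The clients in $T_v$ have consecutive numbers. Any $u$ consecutive clients include exactly one hub, so their weights sum to zero. Discard such blocks until $k<u$ consecutive clients remain. Their weights sum to $k$ if none of them is a hub. Otherwise exactly one is, so $k\ge1$ and the sum is $k-u$. In both cases $|b(T_v)|<u$. Hence no cable carries more than $u$ units.

*Conservation.* Let $v\in V\setminus O$. If $v$ is in $T$, then its parent is not $r$, and its net outflow on tree cables is

$$b(T_v)-\sum_{w\text{ child of }v}b(T_w)=b(v).$$

If $v$ is not in $T$, this outflow is $0=b(v)$. The net outflow of $v$ on hub cables is $u$ if $v$ is a hub, and $0$ otherwise. In total, it is $1$ if $v$ is a client and $0$ if not.

*Paths.* Regard each unit of flow on each cable as a separate directed arc. Start at a client outside $O$ and follow unused arcs until $O$ is reached. The walk cannot get stuck, because every node outside $O$ has at least as many outgoing arcs as incoming arcs, and the starting node has one more. Delete the arcs of the walk. This balances the starting node and does not change the balance of any other node outside $O$, so we can repeat for each remaining client.

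Removing cycles from the walks gives the required paths, with at most $u$ on each cable. Since $u\le n$, the number of arcs is polynomial. □

**Theorem 1** *Given polynomial-time approximation algorithms with ratios $\rho_{ST}$ for Steiner tree and $\rho_{UFL}$ for metric UFL, the algorithm of Figure 1 is a polynomial-time $(\rho_{ST}+\rho_{UFL})$-approximation for CCFL with unit demands.*

**Proof:** The solution is feasible by Lemma 3. By (1) and Lemmas 1 and 2, it costs at most $c(T)+U(A)\le(\rho_{ST}+\rho_{UFL})\,\mathrm{OPT}$. □

If the subroutines are randomized, the bound holds in expectation. For example, the ratios $\ln 4+\epsilon$ for Steiner tree [2] and $1.488$ for UFL [6] give a factor below $2.88$.

### 2.5 Non-uniform demands

Suppose now that client $i$ has a positive integer demand $q_i$, written in binary, which may be split among paths and facilities. We no longer assume $u\le n$.

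**Theorem 2** *CCFL with splittable integer demands has a polynomial-time $(\rho_{ST}+\rho_{UFL})$-approximation, where $\rho_{UFL}$ is now any polynomial-time ratio for metric UFL with weighted clients.*

**Proof:** Treat client $i$ as $q_i$ unit clients at the same node, numbered consecutively from $\alpha_i$ to $\beta_i$. Let $h_i(t)$ be the number of them congruent to $t$ modulo $u$. If class $t$ is chosen, node $i$ gets $h_i(t)$ cables along its shortest path to $A$, and $b(i)=q_i-uh_i(t)$. Lemmas 1 and 2, inequality (1), and the capacity and conservation arguments carry over, with net outflow $q_i$ at each client $i\notin O$. Only the running time needs attention.

First, $h_i(t)=\lfloor(\beta_i-t)/u\rfloor-\lfloor(\alpha_i-1-t)/u\rfloor$. This equals $h_i(t-1)$ unless $t\equiv\alpha_i$ or $t\equiv\beta_i+1 \pmod u$. So a cheapest class can be found by testing at most $2n$ residues.

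Second, we extract the paths by the flow decomposition theorem [1]. It writes any flow, in polynomial time, as a sum of flows along cycles and along paths from nodes of positive net outflow to nodes of negative net outflow. All nodes of the latter kind lie in $O$, so the paths starting at a client $i\notin O$ deliver its $q_i$ units to $O$. We keep these paths and discard the rest. □

## 3 Open questions

For demands that cannot be split, Ravi and Sinha obtain the ratio $2\rho_{UFL}+\rho_{ST}$. Our argument does not cover that variant, because decomposing the flow may divide a client's demand among several facilities. Is there an equally direct rule for it?

Our proof also leaves the ratio of Theorem 1 unchanged. The merge works for every depth-first order of $T$, and it would be interesting to know whether this freedom, together with a coordinated choice of $T$ and $A$, can give a better ratio.
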